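# The Convex Hull Conjecture in Range-Based Source Localization: Exactness for Concyclic Anchors and Sharp Bounds on the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the semidefinite relaxations SLCP and SLNN for maximum likelihood source localization from $m$ ranges. Oğuz-Ekim, Gomes, Xavier, Stošić and Oliveira proved that, for $m\le3$, the constraint set of SLCP and its relaxation have the same supporting lines with nonnegative normals. They conjectured that this persists for more anchors, and that the relaxed set is the convex hull of the original one. We show that, for any $m$, each statement holds for all ranges if and only if the anchors lie on a circle or a line. For every other layout both fail for almost every source position, even without noise. The worst-case ratio of the two support functions is exactly $(2+\sqrt3)/4$ for four anchors and $8/9+\Theta(m^{-3/2})$ in general. The results on supporting lines extend to SLNN in every dimension.

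## I. Introduction

Maximum likelihood (ML) localization of a source from its ranges to known anchors is a nonconvex problem, often handled by semidefinite relaxation. The methods of [1], Source Localization in the Complex Plane (SLCP) and Source Localization with Nuclear Norm (SLNN), are of this kind. SLCP replaces a planar constraint set $\mathcal S$ by a convex set $\mathcal T$. The main theoretical result of [1], its Lemma 1, says that for at most three anchors these sets share their supporting lines with nonnegative normals. Two conjectures accompany it: that this remains true for more anchors, and that $\mathcal T=\mathrm{co}(\mathcal S)$.

The closest earlier results concern Hermitian forms on unit-modulus vectors. Arias, Figiel, Johnson and Schechtman show that the relaxation is exact for real positive semidefinite forms of rank two, but not for all complex ones of order four [2, Prop. 2.10, Ex. 2.3]. Cuts for order four are studied in [3], [4], and the tetrahedral matrix behind our extremal example also underlies the cut in [3]. Rank-dependent approximation ratios appear in [5], [6]. The complex rank-two constant in [6] is $8/9$, so that lower bound by itself is not new. These works do not identify the anchor layouts or realistic ranges that produce a gap, nor the worst gap for a given $m$.

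Our approach uses the familiar view of a relaxation as localization in a larger space [7], and leads to weighted sums of distances on a sphere. For equal weights, Wagner [8] found the optimal order of deviation of such sums from their mean. Nikolov and Rafailov [9] located their extrema for the regular simplex, and Borodachov [10] proved that the simplex is an optimal configuration. Our problem has arbitrary weights and a denominator that varies over the sphere.

This paper goes beyond these results in three ways:

1. We settle both conjectures for every anchor layout, and show that failure is typical for accurate measurements.
2. We find the exact worst-case gap for the first nontrivial number of anchors, and its sharp asymptotics for many anchors, in every dimension.
3. We show that under small Gaussian noise the relaxations attain the ML optimal value with probability tending to $1/2$.

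Section II defines the sets involved. Sections III and IV give the results for SLCP and SLNN, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

Throughout, $\mathbb S^n$ and $\mathbb B^{n+1}$ are the unit sphere and closed unit ball of $\mathbb R^{n+1}$, and $\sigma$ is the uniform probability measure on $\mathbb S^n$. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$ and $\mathbb C$ with $\mathbb R^2$. The imaginary unit is $\mathrm j$, and $\|\cdot\|_N$ is the nuclear norm. The scalars $c,C>0$ depend only on $n$ and may change from line to line.

## II. Problem Formulation

Let $a_1,\dots,a_m\in\mathbb R^n$, $n\ge2$, be the anchors and $r_1,\dots,r_m>0$ the measured ranges. We translate coordinates so that $\sum_ia_i=0$. Under Gaussian noise the ML estimate minimizes
$$\sum_i(\|x-a_i\|-r_i)^2 .\tag{1}$$

For $n=2$, regard the anchors as complex numbers and put $\mathbf c=(r_ia_i)_i$ and $\mathbf r=(r_i)_i$. In [1], problem (1) is recast as the maximization of $2\sqrt u+v/m$ over $(u,v)$ in
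$$\mathcal S=\{(|\mathbf c^H\theta|^2,\ |\mathbf r^T\theta|^2):\theta\in\mathbb C^m,\ |\theta_i|=1\}.$$
SLCP maximizes the same function over
$$\mathcal T=\{(\mathbf c^H\Phi\mathbf c,\ \mathbf r^T\Phi\mathbf r):\Phi\in\mathcal E_m\},\qquad \mathcal E_m=\{\Phi\in\mathbb C^{m\times m}:\Phi\succeq0,\ \phi_{ii}=1\}.$$

For general $n$, let $\mathbf C$ have rows $r_ia_i^T$. SLNN maximizes $2\sqrt u+v/m$ over
$$\mathcal T_n=\Big\{\Big(\big[\mathrm{tr}\,(\mathbf C^TW\mathbf C)^{1/2}\big]^2,\ \mathbf r^TW\mathbf r\Big):W\in\mathcal E_m\text{ real}\Big\}.$$
The unrelaxed set $\mathcal S_n$ is obtained by also requiring $\mathrm{rank}\,W\le n$.

The support function of a compact planar set $\mathcal A$ is $h_{\mathcal A}(\alpha,\beta)=\max_{(u,v)\in\mathcal A}(\alpha u+\beta v)$. In this notation, [1, Lemma 1] states that $h_{\mathcal S}=h_{\mathcal T}$ on $\mathbb R_+^2$ when $m\le3$.

We call the anchors *cospherical* if they lie on one sphere or one hyperplane, and *concyclic* in the case $n=2$. Any $n+1$ or fewer anchors are cospherical.

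## III. Source Localization in 2D: SLCP

### A. Geometry of the Constraint Set

Three points always lie on a circle or a line, and this is the property on which [1, Lemma 1] depends.

**Theorem 1.** *Let $m$ be arbitrary.*

*(a) If the anchors are concyclic, then $\mathcal T=\mathrm{co}(\mathcal S)$ for all ranges.*

*(b) Otherwise, for every source position $x_0$ outside the zero set of a nonzero polynomial, there is $\varepsilon>0$ with the following property. Whenever $\big|r_i-\|x_0-a_i\|\big|<\varepsilon$ for all $i$, there are $\alpha,\beta>0$ with $h_{\mathcal S}(\alpha,\beta)<h_{\mathcal T}(\alpha,\beta)$.*

In particular, both conjectures are false for every $m\ge4$.

### B. Size of the Gap

Let $\rho_m$ be the infimum of $h_{\mathcal S}(\alpha,\beta)/h_{\mathcal T}(\alpha,\beta)$ over all layouts of $m$ anchors, all ranges and all $\alpha,\beta>0$. Thus $\rho_m=1$ for $m\le3$.

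**Theorem 2.** *We have $\rho_4=(2+\sqrt3)/4$ and, for all $m$,*
$$\tfrac89+c\,m^{-3/2}\le\rho_m\le\tfrac89+C\,m^{-3/2}.$$
*If only noiseless ranges are allowed, the infimum over all $m$ is still $8/9$.*

The four-anchor result also gives the best constant in the complex positive semidefinite Grothendieck inequality of order four. It improves the constant $8/9$ that [6] provides for this order.

**Corollary 1.** *For every positive semidefinite $Q\in\mathbb C^{4\times4}$,*
$$\max_{|\theta_i|=1}\theta^HQ\theta\ \ge\ \frac{2+\sqrt3}{4}\,\max_{\Phi\in\mathcal E_4}\mathrm{tr}(Q\Phi),$$
*and the constant is best possible.*

## IV. Source Localization in Higher Dimensions: SLNN

Both relaxations reduce to one problem on a sphere. For $\alpha,\beta>0$ define
$$p_i=\frac{\big(2\sqrt{\alpha\beta}\,a_i,\ \alpha\|a_i\|^2-\beta\big)}{\alpha\|a_i\|^2+\beta}\in\mathbb S^n,\qquad w_i=r_i\sqrt{\frac{\alpha\|a_i\|^2+\beta}{2}},\tag{2}$$
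$$f(\xi)=\sum_iw_i\sqrt{1-\langle\xi,p_i\rangle}.\tag{3}$$

**Lemma 1.** *We have $h_{\mathcal S_n}(\alpha,\beta)=\max_{\mathbb S^n}f^2$ and $h_{\mathcal T_n}(\alpha,\beta)=\max_{\mathbb B^{n+1}}f^2$. For $n=2$ the same formulas give $h_{\mathcal S}$ and $h_{\mathcal T}$. Up to a rotation, every choice of $p_i\in\mathbb S^n$ and $w_i>0$ arises from centered anchors and positive ranges.*

This yields an exact test for a gap.

**Lemma 2.** *Suppose the anchors are not cospherical and $\alpha,\beta>0$. Then $h_{\mathcal S_n}(\alpha,\beta)<h_{\mathcal T_n}(\alpha,\beta)$ if and only if there is $y\in\mathbb R^{n+1}\setminus\mathbb R^n$ such that the numbers $\gamma_i=r_i/\|y-a_i\|$ satisfy*
$$\sum_i\gamma_ia_i=0,\qquad \frac\beta\alpha=\frac{\sum_i\gamma_i\|a_i\|^2}{\sum_i\gamma_i}.\tag{4}$$

Define $\rho_{n,m}$ like $\rho_m$, using $\mathcal S_n$ and $\mathcal T_n$. For any $\xi\in\mathbb S^n$ put
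$$\kappa_n=\int\sqrt{1-\langle\xi,p\rangle}\,d\sigma(p)=\frac{\sqrt2\,\Gamma(\frac{n+1}2)\Gamma(n)}{\Gamma(\frac n2)\Gamma(n+\frac12)}<1 .$$

**Theorem 3.** *Let $n\ge2$.*

*(a) For cospherical anchors, $h_{\mathcal S_n}=h_{\mathcal T_n}$ on $\mathbb R^2_+$ for all ranges. For all other anchors, the conclusion of Theorem 1(b) holds for $\mathcal S_n$ and $\mathcal T_n$.*

*(b) For $n+2$ anchors,*
$$\rho_{n,n+2}=\left(\frac{\sqrt2+\sqrt{n(n+1)}}{n+2}\right)^2.$$

*(c) For all $m$, we have $c\,m^{-1-1/n}\le\rho_{n,m}-\kappa_n^2\le C\,m^{-1-1/n}$.*

*(d) If only noiseless ranges are allowed, the infimum over all $m$ is still $\kappa_n^2$.*

Since $\kappa_2^2=8/9$, Lemma 1 shows that Theorems 1(b) and 2 follow from the case $n=2$.

The objective $2\sqrt u+v/m$ is nonlinear, so equal support functions need not give equal optimal values. The same reduction shows how often the values agree.

**Property 1.** *Suppose the anchors lie in no hyperplane, the source is not an anchor, and the range errors are i.i.d. centered Gaussian. As their variance tends to zero, the probability that SLNN (or SLCP, if $n=2$) has the same optimal value as the unrelaxed problem tends to $1/2$.*

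The higher frequencies of tight runs reported in [1] count solutions whose eigenvalue ratio exceeds a fixed threshold, which is a weaker requirement.

## V. Numerical Examples

All values below follow from closed-form expressions.

***A noiseless counterexample:*** Take the anchors $\pm1,\pm2\mathrm j$ and a source at the origin, so the ranges are $1,1,2,2$. Every $y=(0,0,\eta)$ satisfies the first equation in (4). As $\eta$ runs over $(0,\infty)$, the second equation gives every value in $(5/2,3)$. Hence $h_{\mathcal S}<h_{\mathcal T}$ whenever $5/2<\beta/\alpha<3$.

***The worst four-anchor instance:*** Take the anchors $0,\ \sqrt2,\ \sqrt2e^{\pm2\pi\mathrm j/3}$ and the ranges $\sqrt3,1,1,1$. For $\alpha=\beta=1$ the $p_i$ form a regular tetrahedron and the $w_i$ are equal. By Appendix C, $h_{\mathcal T}(1,1)=24$ and $h_{\mathcal S}(1,1)=12+6\sqrt3$. These values are attained at $\Phi=(\mathbf c\mathbf c^H+\mathbf r\mathbf r^T)/3$ and $\theta=(1,1,1,1)^T$.

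***Worst-case ratios in 2D and 3D:***

| $n$ | $m\le n+1$ | $m=n+2$ | $m\to\infty$ |
|---|---|---|---|
| 2 | 1 | $(2+\sqrt3)/4\approx0.933$ | $8/9\approx0.889$ |
| 3 | 1 | $(14+4\sqrt6)/25\approx0.952$ | $2048/(225\pi^2)\approx0.922$ |

## VI. Conclusion

The relaxed set of SLCP equals the convex hull of the original set for all ranges exactly when the anchors are concyclic. For other layouts a gap is typical even with perfect measurements, but in nonnegative directions it is always less than one ninth of the relaxed support value. We determined the worst gap exactly for $n+2$ anchors in dimension $n$, and found the order at which it approaches its limit. The exact values for $m\ge n+3$ remain open.

## Appendix A: Proof of Theorem 1(a)

We use two facts about planar polygons.

**(P1)** If vectors of lengths $\ell_i$ sum to zero in a Euclidean space, then $\sum_i\ell_i\theta_i=0$ for some unit complex numbers $\theta_i$. This holds because no length exceeds the sum of the others.

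**(P2)** For a real vector $b$, the set $\{\theta:|\theta_i|=1,\ b^T\theta=0\}$ is empty, is connected, or has two components exchanged by conjugation. For positive entries this is the theorem on planar polygon spaces in [12], [13]. Signs can be absorbed in $\theta$, and zero entries contribute free circles.

**Lemma 3.** *If $V\in\mathbb R^{2\times m}$, then $\{V\Phi V^T:\Phi\in\mathcal E_m\}=\mathrm{co}\{V\theta\theta^HV^T:|\theta_i|=1\}$.*

*Proof.* The inclusion $\supseteq$ is clear. For the converse we use induction on $m$, the case $m=1$ being trivial. We may assume that all columns $v_i$ of $V$ are nonzero. Write $\Phi=UU^H$, where $U$ has unit rows $u_i$.

*Step 1: if $VU=0$, then $V\theta=0$ for some unit-modulus $\theta$.* After multiplying $V$ on the left by a real invertible matrix, assume $v_1=(1,0)^T$. Let $V'$ consist of the other columns, and call its rows $g^T$ and $b^T$. If $\Phi'$ is the corresponding submatrix of $\Phi$, then $V'\Phi'V'^T=\mathrm{diag}(1,0)$.

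By induction this matrix is a convex combination of matrices $V'\theta'\theta'^HV'^T$. Every $\theta'$ that occurs has $b^T\theta'=0$, and the values $|g^T\theta'|^2$ average to $1$. Since $g$ is real, $|g^T\theta'|$ is invariant under conjugation. By (P2), its values on $\{b^T\theta'=0\}$ form an interval, which must contain $1$. Choose $\theta'$ in this set with $|g^T\theta'|=1$, and put $\theta=(-g^T\theta',\theta')$.

*Step 2.* Both sets in the lemma are compact and convex, and support functions are continuous. It therefore suffices to show that, for each invertible Hermitian $Q$, the maximum of $\mathrm{tr}(QV\Phi V^T)$ over $\mathcal E_m$ is attained at rank one.

Let $\Phi=UU^H$ be optimal. The program and its dual are strictly feasible. Hence there is a real diagonal $D=\mathrm{diag}(d_i)$ such that $(D-V^TQV)U=0$ and the optimal value is $\mathrm{tr}\,D$. With $Y=QVU$, this reads
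$$d_iu_i=v_i^TY.$$

*Suppose $Y$ has rank two.* As in [2, Prop. 2.10], we combine two real vectors into a complex one. Write $\mathrm{Re}(YY^H)=y_1y_1^T+y_2y_2^T$ with $y_1,y_2\in\mathbb R^2$, and put $y=y_1+\mathrm jy_2$. Then
$$|v_i^Ty|^2=\|v_i^TY\|^2=d_i^2>0.$$
Choose $\zeta$ with $Y\zeta=y$ and let $\theta=U\zeta$. From $d_i\theta_i=v_i^Ty$ we get $|\theta_i|=1$. Also $(D-V^TQV)\theta=0$, so $\theta\theta^H$ attains the value $\mathrm{tr}\,D$.

*Suppose $Y=y\zeta^H$ with $y\neq0$ and $\|\zeta\|=1$.* Let $I=\{i:v_i^Ty=0\}$. For $i\notin I$ we have $u_i=\theta_i\zeta^H$ with $|\theta_i|=1$. For $i\in I$ we have $v_i=\ell_ie$, with real $\ell_i$ and one real vector $e\ne0$. Since $VU=Q^{-1}y\zeta^H$, it follows that $\sum_{I}\ell_iu_i=\tau\zeta^H$ for some $\tau\in\mathbb C$. By (P1) and a rotation, $\tau=\sum_I\ell_i\theta_i$ with $|\theta_i|=1$. Thus $VU=V\theta\zeta^H$, and $\theta\theta^H$ is optimal.

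*Suppose $Y=0$.* Then $VU=0$, and Step 1 applies. ∎

*Proof of Theorem 1(a).* Let $V_0$ have rows $\mathbf c^H$ and $\mathbf r^T$, so its columns are $r_i(\bar a_i,1)^T$. A Möbius transformation sends the circle or line through the $\bar a_i$ to $\mathbb R\cup\{\infty\}$. Its matrix $G$ is invertible and satisfies $GV_0=V\Omega$, with $V$ real and $\Omega$ diagonal unitary. The map $\Phi\mapsto\Omega\Phi\Omega^H$ is a rank-preserving bijection of $\mathcal E_m$. Lemma 3 therefore gives
$$\{V_0\Phi V_0^H:\Phi\in\mathcal E_m\}=\mathrm{co}\{V_0\theta\theta^HV_0^H:|\theta_i|=1\}.$$
Taking diagonals yields $\mathcal T=\mathrm{co}(\mathcal S)$. ∎

## Appendix B: Analysis of the Support Functions

*Proof of Lemma 1.* Put $d=n$ for the unrelaxed sets and $d=n+1$ for the relaxed ones. We first show that, for $s,\tau\ge0$,
$$\max_{(u,v)}\,(s\sqrt u+\tau\sqrt v)=\max_{x\in\mathbb R^d,\ \|x\|=\tau}\ \sum_ir_i\|x-sa_i\|.\tag{5}$$

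For SLNN, $W$ is the Gram matrix of unit vectors $u_i\in\mathbb R^k$, with $k=n$ for $\mathcal S_n$ and $k=m+n$ for $\mathcal T_n$. Let $U$ have rows $u_i^T$. Then
$$\sqrt u=\|U^T\mathbf C\|_N=\max_O\Big(-\sum_ir_i\langle u_i,Oa_i\rangle\Big),\qquad \tau\sqrt v=\max_{\|x\|=\tau}\sum_ir_i\langle u_i,x\rangle,$$
where $O$ ranges over linear isometries $\mathbb R^n\to\mathbb R^k$. Maximizing over the $u_i$ first gives $\sum_ir_i\|x-sOa_i\|$. An orthogonal map turns $O$ into the standard inclusion and moves $x$ into $\mathbb R^d$. This proves (5).

For SLCP, $\sqrt u=\|\sum_ir_i\bar a_iu_i\|$ with unit vectors $u_i\in\mathbb C^k$, where $k=1$ for $\mathcal S$ and $k=m+1$ for $\mathcal T$. The same argument applies with the isometries $Oa=az$, where $z\in\mathbb C^k$ is a unit vector.

By (5) and Cauchy–Schwarz, the square root of the support function is
$$\max\Big\{\sum_ir_i\|\sqrt\beta\,x-\sqrt\alpha\,sa_i\|:\ x\in\mathbb R^d,\ s\ge0,\ s^2+\|x\|^2=1\Big\}.$$
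Write $x=(x',\eta)$ with $x'\in\mathbb R^n$, and set $\xi=(2sx',\|x\|^2-s^2)$. Expanding gives
$$\|\xi\|^2=1-4s^2\eta^2,\qquad r_i^2\|\sqrt\beta\,x-\sqrt\alpha\,sa_i\|^2=w_i^2(1-\langle\xi,p_i\rangle).\tag{6}$$
The point $\xi$ ranges over all of $\mathbb S^n$ when $\eta=0$, and over all of $\mathbb B^{n+1}$ when $\eta$ is free. This proves the two formulas.

Finally, let $p_i$ and $w_i$ be given. Rotate so that the north pole maximizes $\prod_i(1-\langle\xi,p_i\rangle)$ on $\mathbb S^n$. Then no $p_i$ is the north pole. Write $p_i=(p_i',p_i'')\in\mathbb R^n\times\mathbb R$ and put $a_i=p_i'/(1-p_i'')$. Stationarity of the logarithm of the product says that $\sum_ia_i=0$. With $\alpha=\beta=1$ and suitable $r_i>0$, formula (2) returns $p_i$ and $w_i$. ∎

After clearing denominators in (2), an affine relation among the coordinates of $p_i$ becomes a nontrivial linear relation among $\|a_i\|^2$, the coordinates of $a_i$, and $1$, and conversely. Thus *the anchors are cospherical exactly when the $p_i$ lie in an affine hyperplane.*

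*Proof of Lemma 2.* The $p_i$ span $\mathbb R^{n+1}$, so $f$ is strictly concave. There is therefore a gap exactly when $\nabla f$ vanishes in the open ball. By (6), interior points correspond to $s\eta\ne0$, that is, to points $y=\sqrt\beta\,x/(\sqrt\alpha\,s)$ outside $\mathbb R^n$. At such a point, $\nabla f$ is a nonzero scalar multiple of
$$\sum_i\gamma_i\big(2\sqrt{\alpha\beta}\,a_i,\ \alpha\|a_i\|^2-\beta\big).$$
This vanishes exactly when (4) holds. ∎

In the next two proofs we write
$$d_i(x,z)=\sqrt{z-2\langle x,a_i\rangle+\|a_i\|^2}.$$
For $y=(x,\eta)$ and $z=\|y\|^2$, this equals $\|y-a_i\|$.

*Proof of Theorem 3(a).* For cospherical anchors and $\alpha,\beta>0$, there is $e\ne0$ with $\langle e,p_i\rangle$ independent of $i$. Then $f$ is monotone along every chord parallel to $e$, so it attains its maximum on the sphere. The case $\alpha\beta=0$ follows by continuity.

Now suppose the anchors are not cospherical. Let $x_0$ be different from all anchors, and put $r_i^0=\|x_0-a_i\|$ and $z_0=\|x_0\|^2$. The map
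$$\Psi(x,z,\mathbf r)=\sum_i\frac{r_ia_i}{d_i(x,z)}$$
vanishes at $(x_0,z_0,\mathbf r^0)$ because $\sum_ia_i=0$. At that point $\partial_x\Psi=M$ and $\partial_z\Psi=-g/2$, where
$$M=\sum_{a_i\ne0}\frac{a_ia_i^T}{\|x_0-a_i\|^2}\succ0,\qquad g=\sum_{a_i\neq0}\frac{a_i}{\|x_0-a_i\|^2}.$$
The implicit function theorem gives a smooth local solution $x(z,\mathbf r)$ of $\Psi=0$, with
$$\partial_z\big(z-\|x(z,\mathbf r^0)\|^2\big)\big|_{z=z_0}=1-x_0^TM^{-1}g=:\Delta(x_0).$$
The function $\Delta$ is rational and tends to $1$ as $x_0\to0$. Its zeros and the anchors therefore lie in the zero set of a nonzero polynomial.

If $\Delta(x_0)\ne0$, some $z_1$ near $z_0$ satisfies $z_1>\|x(z_1,\mathbf r^0)\|^2$. This inequality persists for $\mathbf r$ near $\mathbf r^0$. With $x=x(z_1,\mathbf r)$, the point $y=(x,\sqrt{z_1-\|x\|^2})$ satisfies the first equation in (4). The second equation defines a positive ratio $\beta/\alpha$, and Lemma 2 gives a gap. ∎

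*Proof of Property 1.* Use $v/m=\max_{\tau\ge0}(2\tau\sqrt v-m\tau^2)$ together with (5). The optimal value is
$$\max_{y\in\mathbb R^d}\Big(2\sum_ir_i\|y-a_i\|-m\|y\|^2\Big)=\sum_i(\|a_i\|^2+r_i^2)-\min_{y\in\mathbb R^d}\sum_i(\|y-a_i\|-r_i)^2 .$$
So the unrelaxed problem minimizes $J(x,z)=\sum_i(d_i(x,z)-r_i)^2$ on $z=\|x\|^2$, and the relaxation minimizes it on $z\ge\|x\|^2$.

Since the anchors lie in no hyperplane, $J$ is strictly convex on its convex domain, where all radicands are nonnegative. For $\mathbf r=\mathbf r^0$ it has the interior minimizer $(x_0,z_0)$, with positive definite Hessian. For nearby $\mathbf r$, its minimizer $(\hat x,\hat z)$ over the whole domain is thus a smooth function of $\mathbf r$. By strict convexity, the two optimal values agree exactly when
$$\varphi(\mathbf r):=\hat z-\|\hat x\|^2\le0.$$

The map $\mathbf r\mapsto(\hat x,\hat z)$ is a local left inverse of $(x,z)\mapsto(d_i(x,z))_i$, so its derivative at $\mathbf r^0$ is onto. Hence $\varphi(\mathbf r^0)=0$ and $\nabla\varphi(\mathbf r^0)\ne0$. Divided by the noise standard deviation, $\varphi(\mathbf r)$ converges in law to a nondegenerate centered Gaussian. ∎

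## Appendix C: Analysis of the Worst-Case Ratio

For $f$ of the form (3), put $\rho(f)=\max_{\mathbb S^n}f^2/\max_{\mathbb B^{n+1}}f^2$. By Lemma 1, $\rho_{n,m}$ is the infimum of $\rho(f)$ over all $p_i\in\mathbb S^n$ and $w_i>0$. We first move the relaxed optimum to the center of the ball.

**Lemma 4.** *If $\rho(f)<1$, there are $\mu_i>0$ with $\sum_i\mu_i=1$, and $q_1,\dots,q_m\in\mathbb S^n$ lying in no affine hyperplane, such that*
$$\rho(f)=\max_{\zeta\in\mathbb S^n}\frac{G(\zeta)^2}{L(\zeta)},\qquad G(\zeta)=\sum_i\mu_i\sqrt{1-\langle\zeta,q_i\rangle},\quad L(\zeta)=\sum_i\mu_i(1-\langle\zeta,q_i\rangle).$$

*Proof.* Let $\xi^*$ be a maximizer of $f$, necessarily interior. For $X=(X_0,X')\in\mathbb R\times\mathbb R^{n+1}$ define
$$t_i(X)=\frac{X_0-\langle X',p_i\rangle}{1-\langle\xi^*,p_i\rangle},\qquad \mu_i=\frac{w_i\sqrt{1-\langle\xi^*,p_i\rangle}}{f(\xi^*)}.$$
The equation $\nabla f(\xi^*)=0$ gives $\sum_i\mu_it_i(X)=X_0$. Hence, at $X=(1,\xi)$,
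$$\frac{f(\xi)^2}{f(\xi^*)^2}=\frac{\big(\sum_i\mu_i\sqrt{t_i(X)}\big)^2}{\sum_i\mu_it_i(X)}.$$
The right side is invariant under positive scaling of $X$. So $\rho(f)$ is its maximum over the boundary rays of the cone $X_0\ge\|X'\|$.

A scaled Lorentz boost $\Lambda$ maps this cone onto itself and sends $(1,0)$ to $(1,\xi^*)$. Each $t_i\circ\Lambda$ is nonnegative on the cone, vanishes on a boundary ray, and equals $1$ at $(1,0)$. It therefore has the form $X_0-\langle X',q_i\rangle$ with $\|q_i\|=1$.

Since $\rho(f)<1$, the $p_i$ lie in no affine hyperplane, by the chord argument in the proof of Theorem 3(a). So the $t_i$ span the dual space, and the $q_i$ lie in no affine hyperplane either. ∎

### A. Proof of Theorem 3(b)

Define acute angles $\phi_0$ and $\delta$ by $\tan\phi_0=1/\sqrt{n+1}$ and $\tan(\phi_0+\delta)=\sqrt{2/n}$. Then
$$\sin^2\phi_0=\frac1{n+2},\qquad\cos\delta=\frac{\sqrt2+\sqrt{n(n+1)}}{n+2},\qquad 2\phi_0+\delta<\frac\pi2 .$$
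The last inequality holds because the two tangents have product less than $1$. We must show that $\rho_{n,n+2}=\cos^2\delta$.

*Lower bound.* We may assume $\rho(f)<1$ and apply Lemma 4. The $q_i$ are then the vertices of a simplex, and we test $G^2/L$ at its facet normals.

Let $\nu_k$ be the outer unit normal of the facet opposite $q_k$, and $H_k>0$ the corresponding altitude. There is $b_k<1$ with
$$\langle\nu_k,q_i\rangle=b_k\quad(i\ne k),\qquad\langle\nu_k,q_k\rangle=b_k-H_k\ge-1.$$
The numbers $b_k/H_k$ are the barycentric coordinates of the origin, so they sum to $1$. Put $\epsilon_k=H_k/(1-b_k)$. Then
$$\sum_k\frac1{\epsilon_k}=\sum_k\Big(\frac{1+b_k}{H_k}-\frac{2b_k}{H_k}\Big)\ge(n+2)-2=n.\tag{7}$$
This is a form of Euler's inequality between the circumradius and inradius of a simplex.

Write $\mu_k=\sin^2\phi_k$ with $\phi_k$ acute. Define $\delta_k\in(0,\pi/2-\phi_k)$ by $\tan(\phi_k+\delta_k)=\sqrt{1+\epsilon_k}\,\tan\phi_k$. Then
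$$\frac{G(\nu_k)^2}{L(\nu_k)}=\frac{\big(1-\mu_k+\mu_k\sqrt{1+\epsilon_k}\big)^2}{1+\mu_k\epsilon_k}=\cos^2\delta_k.$$
It suffices to find $k$ with $\delta_k\le\delta$.

Suppose instead that $\delta_k>\delta$ for all $k$. Then $\phi_k<\pi/2-\delta$ and $1/\epsilon_k<g(\mu_k)$. Here, for $\mu=\sin^2\phi$ with $0<\phi<\pi/2-\delta$, and $\psi=2\phi+\delta$,
$$g(\mu)=\frac{\tan^2\phi}{\tan^2(\phi+\delta)-\tan^2\phi}=\frac{(\sin\psi-\sin\delta)^2}{4\sin\delta\,\sin\psi}.$$
Using $d\mu/d\phi=\sin(\psi-\delta)$, we find
$$g'(\mu)=\tfrac12\cot\psi\,(\cot\delta+\cot\psi).$$
This is positive and decreasing for $\delta<\psi<\pi/2$, and nonpositive for $\pi/2\le\psi<\pi-\delta$.

The point $\mu_0=1/(n+2)$ lies in the first range. Hence $g'\ge g'(\mu_0)$ to its left and $g'\le g'(\mu_0)$ to its right, so $g$ lies below its tangent at $\mu_0$. The $\mu_k$ average to $\mu_0$, and therefore
$$\sum_k\frac1{\epsilon_k}<\sum_kg(\mu_k)\le(n+2)\,g(\mu_0)=(n+2)\,\frac{1/(n+1)}{2/n-1/(n+1)}=n.$$
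This contradicts (7).

*Upper bound.* Take the vertices $p_i$ of a regular simplex and $w_i=1/(n+2)$. Then $\nabla f(0)=0$, so the maximum on the ball is $f(0)=1$.

The maximum on the sphere is known [9], [10], and we recall the argument. Let $P$ be the quadratic that interpolates $\sqrt{1+t}$ doubly at $-1/(n+1)$ and simply at $1$. The third derivative of $\sqrt{1+t}$ is positive, so $\sqrt{1+t}\le P(t)$ on $[-1,1]$. For $\xi\in\mathbb S^n$, the numbers $t_i=-\langle\xi,p_i\rangle$ have sum $0$ and sum of squares $(n+2)/(n+1)$. Thus $\sum_iP(t_i)$ is constant. At $\xi=-p_1$ every $t_i$ is an interpolation node. Hence $\max_{\mathbb S^n}f=f(-p_1)=\cos\delta$. ∎

*Proof of Corollary 1.* An extreme point of $\mathcal E_m$ has rank at most $\sqrt m$ (see [6, Sec. 4]). So some optimal $\Phi$ equals $UU^H$ with $U\in\mathbb C^{4\times2}$. Let $P\in\mathbb C^{4\times2}$ have orthonormal columns whose span contains the range of $Q^{1/2}U$. Then $V=P^HQ^{1/2}$ satisfies $V^HV\preceq Q$ and $\|VU\|_F^2=\mathrm{tr}(Q\Phi)$. If $v_i$ are its nonzero columns, duality of norms gives
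$$\|VU\|_F\le\max_{\|Z\|_F=1}\sum_i\|Z^Hv_i\|,\qquad\max_{|\theta_i|=1}\|V\theta\|=\max_{\|z\|=1}\sum_i|z^Hv_i|.$$

The Bloch parametrization identifies positive semidefinite $2\times2$ matrices of trace one with $\mathbb B^3$, and those of rank one with $\mathbb S^2$. If $ZZ^H$ corresponds to $\xi$ and $v_iv_i^H/\|v_i\|^2$ to $-p_i$, then $\|Z^Hv_i\|^2=\frac12\|v_i\|^2(1-\langle\xi,p_i\rangle)$. The two right sides above are thus the maxima on $\mathbb B^3$ and $\mathbb S^2$ of a function (3) with at most four terms. The inequality follows from Theorem 3(a),(b), and the second example of Section V attains it. ∎

### B. Proof of Theorem 3(c)

Write $\kappa=\kappa_n$, and let $\|\cdot\|_1$ be the norm of $L^1(\sigma)$. We use repeatedly that a cap of radius $s$ has measure at most $Cs^n$.

*Lower bound.* Since $\kappa<1$, we may assume $\rho(f)<1$ and apply Lemma 4. We first prove a weighted version of Wagner's estimate [8]:
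$$\|G-\kappa\|_1\ge c\,m^{-1-1/n}.\tag{8}$$

By the Funk–Hecke and Rodrigues formulas, the kernel $\sqrt{1-\langle\zeta,q\rangle}$ multiplies spherical harmonics of degree $l$ by
$$\lambda_l=\kappa\,\frac{(-\frac12)_l}{(n+\frac12)_l}=\frac\kappa{R(l)},\qquad R(l)=\prod_{k=0}^n\frac{l+k-\frac12}{k-\frac12},$$
where $(\cdot)_l$ is the rising factorial. Let $N$ and $E_t$ multiply harmonics of degree $l$ by $l$ and $e^{-lt}$, respectively. Let $\mu$ be the measure with mass $\mu_i$ at $q_i$. Comparing harmonic components gives
$$\kappa\,(E_t\mu-1)=R(N)E_t(G-\kappa).\tag{9}$$

The operator $E_t$ has the Poisson kernel
$$K_\tau(\zeta,q)=\frac{1-\tau^2}{\|\zeta-\tau q\|^{n+1}},\qquad\tau=e^{-t},$$
which is positive and has integral $1$. The kernel of $NE_t$ is $\tau\partial_\tau K_\tau$, and
$$|\tau\,\partial_\tau\log K_\tau|\le\frac{(n+2)\tau}{1-\tau}\le\frac{n+2}t.$$
So $NE_t$ has norm at most $(n+2)/t$ on $L^1$. Since $N^kE_t=(NE_{t/k})^k$ and $R$ has degree $n+1$, the operator $R(N)E_t$ has norm at most $Ct^{-n-1}$ for $0<t\le1$.

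For such $t$ we also have $K_\tau(\zeta,q)\le Ct\|\zeta-q\|^{-n-1}$. The mass of $K_\tau(\cdot,q)$ outside the cap of radius $At$ about $q$ is therefore at most $C/A$. Fix $A$ so that this is at most $1/4$. Then take $t=c\,m^{-1/n}$, with $c$ so small that the union $\Omega$ of these caps about the $q_i$ has measure at most $1/4$. We obtain
$$\|E_t\mu-1\|_1\ge\int_\Omega(E_t\mu-1)\,d\sigma\ge\tfrac12.$$
Together with (9), this proves (8).

It remains to handle the denominator $L$. Put $\bar q=\sum_i\mu_iq_i$ and
$$F=G-\tfrac\kappa2(1+L)=G-\kappa+\tfrac\kappa2\langle\zeta,\bar q\rangle.$$
This function has mean zero. Since $\lambda_1=-\kappa/(2n+1)$,
$$\int F(\zeta)\,\zeta\,d\sigma=\kappa\Big(\frac1{2n+2}-\frac1{2n+1}\Big)\bar q.$$
Hence $\|\bar q\|\le C\|F\|_1$, and so $\|G-\kappa\|_1\le C\|F\|_1$. By (8),
$$\eta:=\max F\ge\tfrac12\|F\|_1\ge c\,m^{-1-1/n}.$$
At a maximizer of $F$, the inequalities $1+L\ge2\sqrt L$ and $L\le2$ give
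$$G\ge\eta+\kappa\sqrt L\ge(\kappa+\eta/\sqrt2)\sqrt L.$$
Thus $\rho(f)\ge\kappa^2+c\,m^{-1-1/n}$.

*Upper bound.* We combine a polynomial majorant with a cubature formula, a method used for potentials of spherical designs in [11]. For odd $k\ge3$ and $s=\sin^2\vartheta$, let
$$D(s)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^n=\prod_{l=1}^{(k-1)/2}\Big(1-\frac s{\sin^2(l\pi/k)}\Big)^n.$$
Then $|D(s)|\le\min\{1,(k\sqrt s)^{-n}\}$ on $[0,1]$, and $D(-y)\ge1+k^2y/\pi^2$ for $y\ge0$. Define
$$P(s)=\frac1\pi\int_0^\infty\frac{s+y\,D(s)^2/D(-y)^2}{s+y}\,\frac{dy}{\sqrt y}.$$
Since $\sqrt s=\frac1\pi\int_0^\infty\frac s{s+y}\frac{dy}{\sqrt y}$, for $s\in[0,1]$ we have
$$0\le P(s)-\sqrt s\le\frac{D(s)^2}\pi\int_0^\infty\frac{dy}{\sqrt y\,(1+k^2y/\pi^2)^2}=\frac{\pi D(s)^2}{2k}.$$
The numerator in the definition of $P$ vanishes at $s=-y$. So the integrand, and hence $P$, is a polynomial in $s$ of degree less than $nk$.

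Fix $\xi\in\mathbb S^n$ and substitute $s=(1-\langle\xi,p\rangle)/2=\|\xi-p\|^2/4$. The bound on $|D|$ gives $\int D(s)^2d\sigma(p)\le Ck^{-n}$. Therefore
$$\sqrt2\int P(s)\,d\sigma(p)\le\kappa+Ck^{-n-1}.$$

Polynomials of degree at most $nk$ on $\mathbb S^n$ form a space of dimension at most $Ck^n$. By Carathéodory's theorem, some probability measure with at most $Ck^n$ atoms integrates all of them as $\sigma$ does. Use its atoms and masses as $p_i$ and $w_i$. Then $f\le\kappa+Ck^{-n-1}$ on $\mathbb S^n$, while $f(0)=1$.

For large $m$, choose $k$ of order $m^{1/n}$ so that there are at most $m$ atoms, and split atoms into coincident copies to get exactly $m$. This gives $\rho_{n,m}\le\kappa^2+Cm^{-1-1/n}$. Small $m$ are covered by enlarging $C$. ∎

### C. Proof of Theorem 3(d)

The lower bound follows from (c). For the upper bound, draw points $b_1,b_2,\ldots\in\mathbb R^n$ independently with density proportional to $\|b\|^{-1}(1+\|b\|^2)^{-n-1/2}$, which is integrable since $n\ge2$. Take the centered anchors $\pm b_1,\dots,\pm b_k$, a source at the origin, exact ranges, and $\alpha=\beta=1$.

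By (2), an anchor $b$ has weight $\|b\|\sqrt{(1+\|b\|^2)/2}$. The density multiplied by this weight is proportional to $(1+\|b\|^2)^{-n}$, which is the density of $\sigma$ in stereographic coordinates. Apply the strong law of large numbers on a countable dense subset of $\mathbb S^n$. The functions $f/\sum_iw_i$ are equicontinuous, so almost surely they converge to $\kappa_n$ uniformly on $\mathbb S^n$ as $k\to\infty$. Since $f(0)=\sum_iw_i$, we conclude that $\limsup\rho(f)\le\kappa_n^2$. ∎

## References

[1] P. Oğuz-Ekim, J. Gomes, J. Xavier, M. Stošić, and P. Oliveira, "Approximate maximum likelihood source localization from range measurements through convex relaxation," arXiv:1111.6755, 2011.

[2] A. Arias, T. Figiel, W. B. Johnson, and G. Schechtman, "Banach spaces with the 2-summing property," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[3] F. Jarre, F. Lieder, Y.-F. Liu, and C. Lu, "Set-completely-positive representations and cuts for the max-cut polytope and the unit modulus lifting," *J. Global Optim.*, vol. 76, 2020.

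[4] L. Sinjorgo, R. Sotirov, and M. F. Anjos, "Cuts and semidefinite liftings for the complex cut polytope," arXiv:2402.04731, 2024.

[5] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," arXiv:0910.5765, 2009.

[6] R. Hildebrand, "Improving the constant in Nesterov's π/2-theorem," arXiv:2106.11290, 2021.

[7] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Math. Program.*, vol. 109, 2007.

[8] G. Wagner, "On means of distances on the surface of a sphere," I (lower bounds), *Pacific J. Math.*, vol. 144, 1990; II (upper bounds), vol. 154, 1992.

[9] N. Nikolov and R. Rafailov, "On extremums of sums of powered distances to a finite set of points," *Geom. Dedicata*, vol. 167, 2013.

[10] S. Borodachov, "Polarization problem on a higher-dimensional sphere for a simplex," arXiv:2003.02165, 2020.

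[11] P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, and M. Stoyanova, "On polarization of spherical codes and designs," arXiv:2207.08807, 2022.

[12] M. Kapovich and J. Millson, "On the moduli space of polygons in the Euclidean plane," *J. Differential Geom.*, vol. 42, 1995.

[13] W. J. Lenhart and S. H. Whitesides, "Reconfiguring closed polygonal chains in Euclidean d-space," *Discrete Comput. Geom.*, vol. 13, 1995.
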